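# Inexact forward–backward algorithms with summable errors and the approximate Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of an analytic, possibly nonconvex function plus a convex term by a forward–backward algorithm with a fixed steplength $\alpha<1/L$ and a descent test. The proximal step is computed up to an $\epsilon_k$-subgradient, which is what a dual solver stopped on the duality gap provides. Existing nonconvex results with prescribed tolerances require $\sum\sqrt{\epsilon_k}<\infty$. We prove that, when the convex term is polyhedral, $\sum\epsilon_k<\infty$ already ensures that bounded sequences of iterates converge to a stationary point, as in convex optimization. Among nonincreasing tolerances, this condition is optimal. The proof uses Lipschitz stratifications and a Kurdyka–Łojasiewicz inequality for the $\epsilon$-subdifferential, valid for $\epsilon$ up to a fraction of the function value gap. Among globally subanalytic convex terms, this inequality holds for all analytic smooth terms if and only if the convex term is polyhedral. For isotropic total variation, and for any sum of three copies of a nonpolyhedral term of this class, tolerances $k^{-p}$ with $p<2$ fail to ensure convergence for a suitable locally analytic smooth term.

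**Key words.** forward–backward algorithms, nonconvex optimization, Kurdyka–Łojasiewicz property, $\epsilon$-subdifferential, polyhedral functions

**AMS subject classifications.** 65K05, 90C26, 90C30, 32B20

## 1. Introduction

Many variational models in imaging and statistics have the form

$$\min_x\ f(x)\equiv f_0(x)+f_1(x),\tag{1.1}$$

where $f_0$ has an $L$-Lipschitz continuous gradient and $f_1$ is convex. The forward–backward (FB) algorithm addresses (1.1) by alternating a gradient step on $f_0$ and a proximal step on $f_1$. For regularizers such as total variation, the proximal step must itself be computed iteratively. One usually works on its dual problem and stops when the duality gap falls below a tolerance $\epsilon_k$ [17, 20]. The new iterate then satisfies

$$\frac{x^{(k)}-x^{(k+1)}}{\alpha}-\nabla f_0(x^{(k)})\in\partial_{\epsilon_k}f_1(x^{(k+1)}).\tag{1.2}$$

When $f_0$ is convex and minimizers exist, the iterates converge under $\sum\epsilon_k<\infty$; see, for instance, [3]. Without convexity one turns to the Kurdyka–Łojasiewicz (KL) property. The abstract schemes in [1, 9] involve exact subgradients, and [9] allows additional errors which are summable in norm. Using the forward–backward envelope, Bonettini, Prato, and Rebegoldi [5] proved convergence for analytic $f_0$ and subanalytic $f_1$ under a descent test and the condition $\sum\sqrt{\epsilon_k}<\infty$. Later works [4, 6] treat tolerances tied adaptively to the current model decrease, and [21] develops a KL analysis with approximate subdifferentials for other classes of methods. We know of no such result which covers prescribed, merely summable tolerances.

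The authors of [5, section 3.2] point out that the natural tool for (1.2) would be the inequality

$$\phi'(f(x)-f(\bar x))\operatorname{dist}\big(0,\nabla f_0(x)+\partial_\epsilon f_1(x)\big)\ge1.\tag{1.3}$$

An $\epsilon$-version of the KL property is also assumed in [10]. However, (1.3) is discarded in [5], because it fails for $f(x)=|x|$ and every $\epsilon>0$. In that example the failure is confined to points where $f(x)-f(\bar x)$ is of order $\epsilon$. This suggests two questions. For which regularizers does (1.3) hold outside such a layer? Does one then recover the tolerances of the convex theory?

The aim of this paper is to answer both questions for analytic $f_0$.

- If $f_1$ is polyhedral, then (1.3) holds locally whenever $\epsilon\le\kappa(f(x)-f(\bar x))$, for any fixed $\kappa<1$. For every other globally subanalytic convex $f_1$, a single cubic polynomial $f_0$ makes it fail for all $\kappa>0$ (Theorems 2 and 3).
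- If $f_1$ is polyhedral, $\alpha<1/L$, and the descent test of [5] is enforced, then bounded sequences satisfying (1.2) converge whenever $\sum\epsilon_k<\infty$ (Theorem 6). No nonincreasing, nonsummable tolerance sequence has this property (Example 1).
- If $f_1$ is globally subanalytic and curved in at least three directions, as isotropic total variation is, then for each $p<2$ there is a locally analytic $f_0$ for which the same algorithm admits a nonconvergent bounded sequence with $\epsilon_k=k^{-p}$ (Theorem 7).

Thus, for tolerances $k^{-p}$, the critical exponent is $1$ for anisotropic total variation and $2$ for the isotropic one.

Our convergence proof does not estimate the length of the sequence. It bounds the *squared* diameter of each tail by a sum of tolerances and function value gaps, using the Lipschitz stratifications of Mostowski and Parusiński [14, 15]. These stratifications were used by Lai and Song [12] to bound the diameter of subgradient sequences; see also [7]. The estimate needed here has a different form and is proved in full.

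The paper is organized as follows. Section 2 contains the assumptions and the geometric background. Section 3 characterizes the approximate KL property. Section 4 presents the algorithm, its convergence analysis, and the counterexamples. Section 5 specializes the results to image restoration, and section 6 concludes.

## 2. Problem description and preliminaries

### 2.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, $B(x,r)$ is a closed ball, and $\iota_Q$ is the indicator function of a set $Q$. For $\epsilon\ge0$ and $x\in\operatorname{dom}(f_1)$, we set

$$\partial_\epsilon f_1(x)=\{u:\ f_1(y)\ge f_1(x)+u^T(y-x)-\epsilon\quad\forall y\in\mathbb R^n\}.$$

A point $x$ is *stationary* if $-\nabla f_0(x)\in\partial f_1(x)$. A convex function is *polyhedral* if its epigraph is a polyhedron; it is then continuous on its domain, which is closed. A *polytope* is a bounded polyhedron. The letter $C$ denotes positive constants which may change from line to line.

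### 2.2. Problem description

The algorithm will be studied under the following hypotheses.

**Assumption 1.**

(i) $f_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous.

(ii) $f_0$ is real analytic on an open set $\Omega$, the set $\Omega\cap\operatorname{dom}(f_1)$ is nonempty and convex, and $\nabla f_0$ is $L$-Lipschitz continuous on it.

A sequence is *bounded in $\Omega$* if it lies in a compact subset of $\Omega$. When $\Omega\supseteq\overline{\operatorname{dom}(f_1)}$, as in [5], this is ordinary boundedness for sequences in $\operatorname{dom}(f_1)$.

### 2.3. Basic results from subanalytic geometry

Globally subanalytic sets and functions are those definable in the o-minimal structure $\mathbb R_{\rm an}$. They include semialgebraic functions and the restrictions of analytic functions to closed balls inside their domains. We use the following facts [8].

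- **(S1)** A globally subanalytic family of nonempty sets has a globally subanalytic selection.
- **(S2)** Near $0^+$, a globally subanalytic function of one variable $s$ is either zero or asymptotic to $cs^a$, with $c\ne0$ and $a\in\mathbb Q$. If it is bounded, it is an analytic function of $s^{1/m}$ at the origin, for some integer $m\geq 1$.
- **(S3)** A globally subanalytic map on $\mathbb R^n$ is analytic on a dense open set with finitely many connected components.
- **(S4)** The intersections of a globally subanalytic set with affine subspaces have a uniformly bounded number of connected components.

We also use Hoffman's bound [11]: the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints.

Let $X\subset\mathbb R^N$ be compact and subanalytic. A *stratification* of $X$ is a filtration $X=X^N\supseteq\dots\supseteq X^0\supseteq X^{-1}=\emptyset$ by compact subanalytic sets such that each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. The connected components of these manifolds are the *strata*, and $\mathcal T_x$ is the tangent space at $x$ to the stratum containing $x$. A vector field $V$ on a subset of $X$ is *stratified* if $V(x)\in\mathcal T_x$ at each point. In particular, it vanishes on $X^0$.

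**Theorem 1** (see [15], [13, Theorem 2.6], and [14, Proposition 1.5]). *Consider finitely many compact subanalytic subsets of $X$, at least one of which is a single point. There exist a stratification of $X$, in which each of these subsets is a union of strata, and a constant $C_0$ with the following property. If $j\ge1$ and $X^{j-1}\subseteq W\subseteq X^j$, then every $\ell$-Lipschitz stratified vector field on $W$ extends to a $C_0\ell$-Lipschitz stratified vector field on $X^j$.*

Such a stratification is called a *Lipschitz stratification*.

## 3. The approximate KL property

**Definition 1.** The pair $(f_0,f_1)$ has the *approximate KL property* at $\bar x\in\Omega\cap\operatorname{dom}(\partial f_1)$ if there exist $\kappa,\upsilon>0$, a neighborhood $U$ of $\bar x$, and a continuous concave function $\phi:[0,\upsilon)\to[0,+\infty)$ with the following properties: $\phi(0)=0$, $\phi\in C^1(0,\upsilon)$, $\phi'>0$, and (1.3) holds whenever

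$$x\in U,\qquad 0<f(x)-f(\bar x)<\upsilon,\qquad 0\le\epsilon\le\kappa(f(x)-f(\bar x)).$$

For $f_0=0$, $f_1=|\cdot|$, and $\bar x=0$, we have $0\in\partial_{|x|}f_1(x)$. Hence one cannot take $\kappa=1$.

### 3.1. Polyhedral terms

The next proof differentiates along an analytic arc, as in the classical inequality of Bochnak and Łojasiewicz [2]. Polyhedrality allows us to follow the tangent to the arc backward for a suitably long time while remaining almost feasible.

**Theorem 2.** *Let $f_0$ be analytic on an open set $\Omega$, and let $f_1$ be proper and polyhedral. For every compact $K\subset\Omega$, $\bar f\in\mathbb R$, and $\kappa\in(0,1)$, there exist $\theta\in(\frac12,1)$ and $\upsilon\in(0,1)$ such that*

$$\operatorname{dist}\big(0,\nabla f_0(x)+\partial_\epsilon f_1(x)\big)\ge(f(x)-\bar f)^\theta\tag{3.1}$$

*whenever $x\in K$, $0<f(x)-\bar f<\upsilon$, and $0\le\epsilon\le\kappa(f(x)-\bar f)$.*

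*Proof.* We may enlarge $K$ to a finite union of closed balls in $\Omega$. For $s>0$, set

$$W_s=\{(x,w):\ x\in K,\ f(x)=\bar f+s,\ w-\nabla f_0(x)\in\partial_{\kappa s}f_1(x)\},$$

and let $\psi(s)=\inf\{\|w\|:(x,w)\in W_s\}$. The family $\{W_s\}$ is globally subanalytic. If $\psi=+\infty$ near $0^+$, or if $\psi(s)\sim cs^a$ with $a<1$, the claim follows by taking $\theta$ close to $1$ and $\upsilon$ small. By (S2), it remains to exclude the case $\psi(s)=O(s)$.

In that case, (S1) and (S2) provide an integer $m\ge1$ and maps $x(t),w(t)$, analytic at $t=0$, such that

$$(x(t),w(t))\in W_{t^m},\qquad w(t)=O(t^m)$$

for small $t>0$. The function $\rho(t)=\bar f+t^m-f_0(x(t))$ is analytic at $0$ and equals $f_1(x(t))$ for $t>0$. Define

$$e(t)=(x(t),\rho(t)),\qquad \tilde e(t)=e(t)-\frac tm e'(t).$$

Write $\operatorname{epi}(f_1)=\{e:\ell_i(e)\ge0\ \forall i\}$ with finitely many affine functions $\ell_i$. Each $r=\ell_i\circ e$ is either zero or of the form $ct^\nu+O(t^{\nu+1})$ with $c>0$. In the latter case,

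$$\ell_i(\tilde e(t))=r(t)-\frac tm r'(t)=c\Big(1-\frac\nu m\Big)t^\nu+O(t^{\nu+1}).$$

This is positive for small $t$ if $\nu<m$, and it is $O(t^{m+1})$ if $\nu\ge m$. Hoffman's bound gives $\operatorname{dist}(\tilde e(t),\operatorname{epi}(f_1))=O(t^{m+1})$.

The vector $u(t)=w(t)-\nabla f_0(x(t))$ is bounded and satisfies

$$\tilde\rho-\rho(t)-u(t)^T(y-x(t))\ge-\kappa t^m\qquad\forall(y,\tilde\rho)\in\operatorname{epi}(f_1).$$

Evaluating this inequality at the point of the epigraph nearest to $\tilde e(t)$, we obtain

$$\frac tm\big(\rho'(t)-u(t)^Tx'(t)\big)\le\kappa t^m+O(t^{m+1}).$$

The left-hand side equals $t^m-\frac tm w(t)^Tx'(t)=t^m+O(t^{m+1})$. This contradicts $\kappa<1$. ∎

### 3.2. Nonpolyhedral terms

Throughout this subsection, $f_1$ is proper, convex, lower semicontinuous, and globally subanalytic. The operator $P=\operatorname{prox}_{f_1}$ is then globally subanalytic. Since it is the nonexpansive gradient of a convex function, its Jacobian $P'(z)$ is symmetric with eigenvalues in $[0,1]$ wherever $P$ is analytic.

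**Definition 2.** The *curvature rank* $\operatorname{cr}(f_1)$ is the largest number of eigenvalues of $P'(z)$ in $(0,1)$, counted with multiplicity, over all points $z$ near which $P$ is analytic.

The Moreau envelope $f_1(P(z))+\frac12\|z-P(z)\|^2$ has gradient $z-P(z)$. Hence $f_1\circ P$ is continuous on $\mathbb R^n$. It is analytic wherever $P$ is, and there

$$\nabla(f_1\circ P)(z)=P'(z)(z-P(z)).\tag{3.2}$$

**Lemma 1.**

(i) *If $f_1$ is not polyhedral, then $\operatorname{cr}(f_1)\ge1$.*

(ii) *If $f_1$ is analytic near $x$, then $\operatorname{cr}(f_1)\ge\operatorname{rank}\nabla^2f_1(x)$.*

*Proof.* (i) Suppose that $\operatorname{cr}(f_1)=0$. On each component of the open set given by (S3), the map $2P-I$ has an orthogonal Jacobian. It is thus a local isometry, and hence affine. On this component, $P(z)=\Pi z+c$ with $\Pi$ an orthogonal projector, and (3.2) reduces to the constant $-\Pi c$.

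Consequently, the continuous map $\Phi=(P,f_1\circ P)$ agrees at each point with one of finitely many affine maps. It is therefore affine on the cells of a finite polyhedral subdivision [18, section 2.2], and $\Phi(\mathbb R^n)$ is a finite union of polyhedra. The range of $P$ is $\operatorname{dom}(\partial f_1)$, which contains the relative interior of $\operatorname{dom}(f_1)$. Hence $\operatorname{epi}(f_1)$ is the closed convex hull of $\Phi(\mathbb R^n)+(\{0\}\times\mathbb R_{\geq 0})$, which is polyhedral by [16, Theorem 19.6].

(ii) Near $x+\nabla f_1(x)$, the map $P$ is the analytic inverse of $I+\nabla f_1$. Its Jacobian at that point is $(I+\nabla^2f_1(x))^{-1}$. ∎

Suppose that $\operatorname{cr}(f_1)\ge r\ge1$. Choose a point $\bar z$ of analyticity and a matrix $Y\in\mathbb R^{n\times r}$ with orthonormal columns such that $P'(\bar z)Y=Y\Lambda$, where $\Lambda$ is diagonal with diagonal entries in $(0,1)$. For small $\tau\in\mathbb R^r$, put

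$$x(\tau)=P(\bar z+Y\tau),\qquad u(\tau)=\bar z+Y\tau-x(\tau)\in\partial f_1(x(\tau)).$$

Then $x'(0)=Y\Lambda$ and $u'(0)=Y(I-\Lambda)$, so $x(\cdot)$ is an analytic embedding near $0$. By (3.2), $\nabla(f_1\circ x)(\tau)=x'(\tau)^Tu(\tau)$.

Combining the subgradient inequalities at $x(\sigma)$ and $x(\tau)$ shows that $u(\sigma)$ is an $\epsilon$-subgradient at $x(\tau)$ with $\epsilon=(u(\tau)-u(\sigma))^T(x(\tau)-x(\sigma))$. Since $a^Tb\le\frac14\|a+b\|^2$, we get

$$u(\sigma)\in\partial_{\|\tau-\sigma\|^2/4}f_1(x(\tau)).\tag{3.3}$$

On this curved piece we can prescribe both the objective and the iteration.

**Lemma 2.** *There exists $L>0$ with the following property. Let $\alpha>0$, and let $F:\mathbb R^r\to\mathbb R$ and $T:\mathbb R^r\to\mathbb R^r$ be analytic, with $F(\tau)=O(\|\tau\|^3)$ and $T(\tau)=\tau+O(\|\tau\|^2)$. Then there are an open ball $\Omega$ centered at $x(0)$, an analytic function $f_0$ on $\Omega$ with $L$-Lipschitz gradient, and $C>0$ such that, for all small $\tau$,*

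$$f(x(\tau))=F(\tau),\qquad\frac{x(\tau)-x(T(\tau))}\alpha-\nabla f_0(x(\tau))\in\partial_{\epsilon(\tau)}f_1(x(T(\tau))),$$

*where $\epsilon(\tau)=C(\|\nabla F(\tau)\|^2+\|T(\tau)-\tau\|^2)$.*

*Proof.* Let $\delta(\tau)=(x(\tau)-x(T(\tau)))/\alpha$, and consider the following equation in $\sigma$:

$$x'(\tau)^T(u(\tau)-u(\sigma))=\nabla F(\tau)-x'(\tau)^T\delta(\tau).\tag{3.4}$$

At $(\tau,\sigma)=(0,0)$, the derivative of its left-hand side with respect to $\sigma$ is the invertible matrix $-\Lambda(I-\Lambda)$. Hence (3.4) has an analytic solution $\sigma(\tau)$ with $\sigma(0)=0$, and

$$\|\sigma(\tau)-\tau\|\le C(\|\nabla F(\tau)\|+\|T(\tau)-\tau\|)=O(\|\tau\|^2).\tag{3.5}$$

Set $G(\tau)=\delta(\tau)-u(\sigma(\tau))$. The map $(\tau,\nu)\mapsto x(\tau)+\nu$, with $\nu\in\operatorname{range}(Y)^\perp$, is a local analytic coordinate system. Define

$$f_0(x(\tau)+\nu)=F(\tau)-f_1(x(\tau))+G(\tau)^T\nu.$$

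Then $f(x(\tau))=F(\tau)$. At $\nu=0$, the gradient of this expression in $\tau$ is $\nabla F-x'^Tu$, which equals $x'^TG$ by (3.4). Together with the derivative in $\nu$, this gives $\nabla f_0(x(\tau))=G(\tau)$. The required inclusion now follows from (3.3) and (3.5).

Finally, $G(\tau)=-u(\tau)+O(\|\tau\|^2)$ and $F(\tau)=O(\|\tau\|^3)$. Therefore $\nabla^2f_0(x(0))$ does not depend on $\alpha$, $F$, or $T$. It suffices to take $L=1+\|\nabla^2f_0(x(0))\|$ and $\Omega$ small. ∎

**Theorem 3.** *For a proper, convex, lower semicontinuous, globally subanalytic function $f_1$, the following are equivalent:*

(i) *$f_1$ is polyhedral;*

(ii) *for every $f_0$ analytic on an open set $\Omega$, the approximate KL property holds at each point of $\Omega\cap\operatorname{dom}(\partial f_1)$;*

(iii) *for every polynomial $f_0$ of degree at most three, the approximate KL property holds at each stationary point.*

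*Proof.* Theorem 2 gives (i)⇒(ii), with $\phi(s)=s^{1-\theta}/(1-\theta)$. The implication (ii)⇒(iii) is clear.

Suppose that $f_1$ is not polyhedral. By Lemma 1(i), we can apply Lemma 2 with $r=1$, $F(\tau)=\tau^3$, and $T(\tau)=\tau$. This gives $-\nabla f_0(x(\tau))\in\partial_{C\tau^4}f_1(x(\tau))$. In particular, $\bar x=x(0)$ is stationary.

Replace $f_0$ by its third-order Taylor polynomial at $\bar x$. The point $\bar x$ remains stationary and, as $\tau\downarrow0$,

$$s:=f(x(\tau))-f(\bar x)=\tau^3+O(\tau^4),\qquad\operatorname{dist}\big(0,\nabla f_0(x(\tau))+\partial_{C\tau^4}f_1(x(\tau))\big)=O(s).$$

For any $\kappa>0$ we eventually have $C\tau^4\le\kappa s$. By concavity, $s\phi'(s)\le\phi(s)\to0$. Hence (1.3) fails for every admissible $\phi$. ∎

## 4. Algorithm and convergence analysis

### 4.1. Description of the algorithm

As in [5], let

$$h_\alpha(y,x)=\nabla f_0(x)^T(y-x)+\frac1{2\alpha}\|y-x\|^2+f_1(y)-f_1(x).$$

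> **Algorithm 4.1. Inexact FB algorithm with descent test.**
>
> Choose $\alpha\in(0,1/L)$, $x^{(1)}\in\Omega\cap\operatorname{dom}(f_1)$, and tolerances $\epsilon_k\ge0$.
>
> For $k=1,2,\dots$, stop if $x^{(k)}$ is stationary. Otherwise, find $x^{(k+1)}\in\Omega\cap\operatorname{dom}(f_1)$ such that
>
> $$u^{(k)}:=\frac{x^{(k)}-x^{(k+1)}}\alpha-\nabla f_0(x^{(k)})\in\partial_{\epsilon_k}f_1(x^{(k+1)}),\tag{4.1}$$
>
> $$h_\alpha(x^{(k+1)},x^{(k)})<0.\tag{4.2}$$

Only infinite sequences need to be considered. Condition (4.2) is the descent test (3.1) of [5]. Condition (4.1) implies the other acceptance test of that paper,

$$h_\alpha(x^{(k+1)},x^{(k)})-\min_yh_\alpha(y,x^{(k)})\le\epsilon_k.\tag{4.3}$$

**Remark 1.** The stopping rule actually implemented in [5, (4.7)] yields (4.1); compare [20]. To see this, let $f_1=g\circ A$, with $g$ proper, convex, and lower semicontinuous, and put $z=x^{(k)}-\alpha\nabla f_0(x^{(k)})$. Given a dual vector $v$, that routine takes as $y$ the projection of $z-\alpha A^Tv$ onto a closed convex set $Q\supseteq\operatorname{dom}(f_1)$. The duality gap equals

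$$\big[g(Ay)+g^*(v)-v^TAy\big]+\frac1{2\alpha}\|y-z+\alpha A^Tv\|^2.$$

If it is at most $\epsilon_k$, then $A^Tv\in\partial_{\epsilon_k}f_1(y)$. Moreover, $(z-y)/\alpha-A^Tv$ is normal to $Q$ at $y$. Therefore $(z-y)/\alpha\in\partial_{\epsilon_k}f_1(y)$.

From now on, we write $d^{(k)}=x^{(k+1)}-x^{(k)}$.

**Lemma 3.** *Suppose that Assumption 1 holds, and set $a=\frac1{2\alpha}-\frac L2$ and $b=L+\frac1\alpha$. For all $k$,*

(i) *$f(x^{(k)})-f(x^{(k+1)})>a\|d^{(k)}\|^2$;*

(ii) *$\operatorname{dist}\big(0,\nabla f_0(x^{(k+1)})+\partial_{\epsilon_k}f_1(x^{(k+1)})\big)\le b\|d^{(k)}\|$;*

(iii) *$u^{(k)}\in\partial_{\eta_k}f_1(x^{(k)})$, where $\eta_k=\epsilon_k+f(x^{(k)})-f(x^{(k+1)})$.*

*Proof.* Put $h=h_\alpha(x^{(k+1)},x^{(k)})$. The descent lemma gives

$$f(x^{(k+1)})-f(x^{(k)})\le h-a\|d^{(k)}\|^2,$$

which proves (i). Part (ii) follows from (4.1) and the Lipschitz continuity of $\nabla f_0$. For (iii), observe that

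$$f_1(x^{(k+1)})-f_1(x^{(k)})-(u^{(k)})^Td^{(k)}=h+\frac{\|d^{(k)}\|^2}{2\alpha}\ge f(x^{(k+1)})-f(x^{(k)}),$$

and insert this bound in the inequality which defines (4.1). ∎

### 4.2. Summability of the function value gaps

If the iterates are bounded in $\Omega$, their function values decrease to a finite limit $\bar f$. We set $s_k=f(x^{(k)})-\bar f>0$.

**Lemma 4.** *Suppose that Assumption 1 holds, $f_1$ is polyhedral, and $\{x^{(k)}\}$ is bounded in $\Omega$. Let $\theta$ be given by Theorem 2 for $\kappa=\frac12$, the level $\bar f$, and a compact set containing the iterates.*

(i) *If $\sum\epsilon_k<\infty$, then $\sum s_k<\infty$.*

(ii) *If $\epsilon_k=O(k^{-p})$ with $p>0$, then $s_k=O(k^{-\beta})$, where $\beta=\min\{p,\frac1{2\theta-1}\}$.*

*Proof.* Discard the finitely many indices with $s_k\ge\upsilon$. Call an index $k$ *regular* if $s_{k+1}\ge2\epsilon_k$. For such an index, Theorem 2 and Lemma 3(i)–(ii) give

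$$s_{k+1}^{2\theta}\le\frac{b^2}a(s_k-s_{k+1}).$$

Fix $\sigma\in(0,1)$, and consider the regular indices with $s_{k+1}\in(\sigma,2\sigma]$. All but the first also have $s_k\le2\sigma$, so their decrements add up to at most $\sigma$. The number of these indices is therefore at most

$$1+\frac{b^2}a\sigma^{1-2\theta}\le C\sigma^{1-2\theta}.\tag{4.4}$$

(i) Applying (4.4) with $\sigma=2^{-j}$, we bound the sum of $s_{k+1}$ over the regular indices by $C\sum_j2^{-j(2-2\theta)}<\infty$. At all other indices, $s_{k+1}<2\epsilon_k$.

(ii) Summing (4.4) over dyadic intervals shows that at most $C\sigma^{1-2\theta}$ regular indices have $s_{k+1}>\sigma$. If all indices in $[k,2k)$ are regular, it follows that $k\le Cs_{2k}^{1-2\theta}$. Otherwise, $s_{2k}\le2\max_{k\le i<2k}\epsilon_i=O(k^{-p})$. The claim follows since $s_k$ is decreasing. ∎

### 4.3. A diameter estimate

Summability of $s_k$ does not imply summability of $\sqrt{s_k-s_{k+1}}$. Thus Lemma 3(i) does not give finite length, and we need another way to control the displacement of the iterates.

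Fix a Lipschitz stratification of a compact subanalytic set $X\subset\mathbb R^N$, as in Theorem 1. Let $\mathcal V$ be the set of $1$-Lipschitz stratified vector fields on $X$, and define

$$c(x,y)=\|y-x\|^2+\sup_{V\in\mathcal V}|V(x)^T(y-x)|\qquad\forall x,y\in X.$$

The *cost* of a finite chain $y_0,\dots,y_m$ in $X$ is $\sum_{i<m}c(y_i,y_{i+1})$. The Lipschitz continuity of the fields gives

$$c(y,x)\le2c(x,y),\qquad c(x,z)\le3\big(c(x,y)+c(y,z)\big).\tag{4.5}$$

Moreover,

$$y-x\perp\mathcal T_x\quad\Longrightarrow\quad c(x,y)=\|y-x\|^2.\tag{4.6}$$

For $j\ge1$, put $D_j(x)=\operatorname{dist}(x,X^{j-1})$. There exists $\gamma\in(0,1]$ such that

$$\forall x\in X^j\setminus X^{j-1},\ \forall e\in\mathcal T_x\text{ with }\|e\|=1,\quad\exists V\in\mathcal V:\ V(x)=\gamma D_j(x)e.\tag{4.7}$$

Indeed, the field equal to $0$ on $X^{j-1}$ and to $D_j(x)e$ at $x$ is $1$-Lipschitz. We extend it successively to $X^j,\dots,X^N$ by Theorem 1, and then rescale it.

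Our goal is to show that subdividing a step cannot reduce its cost by more than a constant factor. We begin with a local statement.

**Lemma 5.** *There exist $\delta,C>0$ with the following property. If $j\ge1$ and $x\in X^j\setminus X^{j-1}$, then every chain $y_0,\dots,y_m$ in $X^j\cap B(x,\delta D_j(x))$ satisfies*

$$c(y_0,y_m)\le C\sum_{i<m}c(y_i,y_{i+1}).\tag{4.8}$$

*Proof.* Translate $x$ to the origin, put $E=\mathcal T_x$, and write points as $y=(t,\nu)\in E\times E^\perp$. Let $R=\gamma D_j(x)/(20\sqrt N)$. The ball $B(0,4R)$ does not meet $X^{j-1}$.

*Step 1: decomposition into sheets.* Apply (4.7) to an orthonormal basis of $E$, obtaining fields $V_1,\dots,V_j$. Let $A(y):E\to\mathbb R^N$ be the linear map which sends this basis to the vectors $V_i(y)/(\gamma D_j(x))$. Then $A(0)$ is the inclusion, and $A$ is $\frac1{20R}$-Lipschitz.

On $X^j\cap B(0,4R)$, we thus have $\|A(y)-A(0)\|\le\frac15$, and the range of $A(y)$ is $\mathcal T_y$. Write $A=(A_1,A_2)$ according to the splitting $E\times E^\perp$. Then $\mathcal T_y$ is the graph of $J(y)=A_2(y)A_1(y)^{-1}$. We have $\|J\|\le\frac14$, and $J$ is $\frac1{10R}$-Lipschitz on this set.

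In particular, the projection $y\mapsto t$ is a local diffeomorphism of $X^j$ inside the open ball of radius $4R$. Let $(t_0,\nu_0)\in X^j\cap B(0,R)$. A segment from $t_0$ to a point of the disc $\mathbb D=E\cap B(0,R)$ has a unique lift to $X^j$ starting at $(t_0,\nu_0)$. Indeed, $X^j$ is closed and the lift has length at most $2\sqrt2R<3R$, so it cannot approach the boundary of the ball.

These lifts depend continuously on the endpoint. Hence $(t_0,\nu_0)$ lies on a *sheet*, namely the graph $\Gamma\subset X^j$ of a $C^1$ map $\xi:\mathbb D\to E^\perp$, contained in the open ball, with

$$\xi'(t)=J(t,\xi(t)).$$

For two sheets $\Gamma_a,\Gamma_b$, set $\rho_{ab}=\|\xi_a(0)-\xi_b(0)\|$. Gronwall's inequality along rays gives $\frac12\rho_{ab}\le\|\xi_a-\xi_b\|\le2\rho_{ab}$ on $\mathbb D$. Since the maps $\xi$ are $1$-Lipschitz, it follows that

$$\tfrac14\rho_{ab}\le\operatorname{dist}(y,\Gamma_b)\le2\rho_{ab}\qquad\forall y\in\Gamma_a.\tag{4.9}$$

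Distinct sheets are therefore disjoint, and they meet $E^\perp$ at distinct isolated points of $X^j\cap E^\perp$. By (S4), their number is bounded by an integer $q$ independent of $x$.

If $y,y'$ lie on the same sheet, then

$$\operatorname{dist}(y'-y,\mathcal T_y)\le\frac{\|y'-y\|^2}{10R},\qquad c(y,y')\ge10R\|y'-y\|.\tag{4.10}$$

The first inequality follows from Taylor's formula, since $\xi'$ is $\frac1{5R}$-Lipschitz. For the second, note that

$$\|A(y)^T(y'-y)\|\ge\|t'-t\|-\tfrac15\|y'-y\|\ge\tfrac12\|y'-y\|,$$

and choose the field $V_i$ which gives the largest component of $A(y)^T(y'-y)$.

*Step 2: merging the sheets.* We prove by induction on $l\le q$ that (4.8) holds for chains in $B(0,3^{-l}R)$ which lie on at most $l$ sheets, with a constant depending only on $l$. The case $l=q$ proves the lemma.

For $l=1$, all distances between points of the chain are at most $R$. Therefore, for $V\in\mathcal V$,

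$$\|y_m-y_0\|^2+|V(y_0)^T(y_m-y_0)|\le\sum_i|V(y_i)^T(y_{i+1}-y_i)|+2R\sum_i\|y_{i+1}-y_i\|,$$

and (4.10) gives the claim.

Suppose now that the chain visits exactly $l\ge2$ sheets. Among them, choose distinct $\Gamma_a,\Gamma_b$ minimizing $\rho=\rho_{ab}$. By (4.9), every step which changes sheet costs at least $\rho^2/16$, and there is at least one such step.

For a point $y$ of the chain on $\Gamma_a$, let $\pi(y)$ be a nearest point of $\Gamma_b$. For the other points, let $\pi(y)=y$. Since $\Gamma_b$ contains a point of the chain, we have $\|y-\pi(y)\|\le2\cdot3^{-l}R$. Hence $\pi(y)\in B(0,3^{1-l}R)$. In particular, $\pi(y)$ is not on the boundary of its sheet, so $y-\pi(y)\perp\mathcal T_{\pi(y)}$. By (4.6) and (4.9),

$$c(\pi(y),y)\le4\rho^2.\tag{4.11}$$

We claim that $c(\pi(y),\pi(y'))\le Cc(y,y')$ for each step $(y,y')$ of the chain. This is trivial if neither point lies on $\Gamma_a$. If exactly one does, it follows from (4.5), (4.11), and $c(y,y')\ge\rho^2/16$.

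If both points lie on $\Gamma_a$, put $z=\pi(y)$ and $z'=\pi(y')$. Orthogonality and the first inequality in (4.10) give

$$\|z'-z\|^2=(z'-z)^T\big[(y'-y)+(z'-y')+(y-z)\big]\le\|z'-z\|\,\|y'-y\|+\tfrac15\|z'-z\|^2.$$

Thus $\|z'-z\|\le2\|y'-y\|$. For $V\in\mathcal V$, orthogonality also gives

$$V(z)^T(z'-z)=V(y)^T(y'-y)+(V(z)-V(y))^T(y'-y)+(V(z)-V(z'))^T(z'-y').$$

The last two terms add up to at most $3R\|y'-y\|$ in absolute value. By the second inequality in (4.10), $c(z,z')\le5c(y,y')$, which proves the claim.

The projected chain lies on $l-1$ sheets, and its cost is at most a constant times the original cost. The induction hypothesis bounds $c(\pi(y_0),\pi(y_m))$. We conclude by (4.5) and (4.11), since the original cost is at least $\rho^2/16$. ∎

**Theorem 4.** *There exists $C>0$ such that (4.8) holds for every finite chain in $X$.*

*Proof.* We prove the statement for chains in $X^j$ by induction on $j$. For $j=0$, it holds because $X^0$ is finite and $c(x,y)=\|x-y\|^2$ there.

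Let $j\ge1$, and consider a chain in $X^j$. Set $i_0=0$, and let $i_{l+1}$ be the first index $i>i_l$ such that

$$\|y_i-y_{i_l}\|>\delta D_j(y_{i_l}).$$

Let $i_p$ be the last index obtained in this way, and put $x_l=y_{i_l}$. Denote by $\omega_l$ the cost of the portion from $i_l$ to $i_{l+1}$ for $l<p$, and by $\omega_p$ the cost of the remaining portion.

Lemma 5, with one application of (4.5) for each exit step, gives

$$c(x_l,x_{l+1})\le C\omega_l\quad(l<p),\qquad c(x_p,y_m)\le C\omega_p.\tag{4.12}$$

This also holds when $D_j(x_l)=0$, since the portion is then constant before its exit step. If $p=0$, the proof is complete.

Otherwise, let $z_l$ be a nearest point to $x_l$ in $X^{j-1}$. The stratum through $z_l$ lies in $X^{j-1}$, so (4.6) gives $c(z_l,x_l)=D_j(x_l)^2$. For $l<p$, the definition of $i_{l+1}$ yields

$$\max\{D_j(x_l),D_j(x_{l+1})\}\le(1+\delta^{-1})\|x_{l+1}-x_l\|\le C\sqrt{\omega_l}.$$

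By (4.5) and (4.12), we obtain

$$c(z_l,z_{l+1})\le C\omega_l,\qquad c(y_0,z_0)\le C\omega_0,\qquad c(z_p,x_p)\le C\omega_{p-1}.$$

The induction hypothesis gives $c(z_0,z_p)\le C\sum_l\omega_l$. Applying (4.5) to the five points $y_0,z_0,z_p,x_p,y_m$ completes the proof. ∎

We now return to problem (1.1). The next proof uses the fact, which goes back to [15], that the derivative of a function along suitable stratified Lipschitz fields is controlled by the function itself. For polyhedral $f_1$, the error made by an $\eta$-subgradient along these fields is of order $\eta$, rather than $\sqrt\eta$.

**Theorem 5.** *Let $f_1$ be polyhedral, let $\operatorname{dom}(f_1)$ be a nonempty polytope, and let $f_0$ be analytic near $\operatorname{dom}(f_1)$. Fix $\alpha>0$ and $\bar f\in\mathbb R$. There exists $C>0$ such that every sequence $x_0,\dots,x_m$ in $\operatorname{dom}(f_1)$ with*

$$x_{i+1}=x_i-\alpha(\nabla f_0(x_i)+u_i),\qquad u_i\in\partial_{\eta_i}f_1(x_i),$$

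*satisfies*

$$\|x_m-x_0\|^2\le C\sum_{i<m}\big(\|x_{i+1}-x_i\|^2+|f(x_i)-\bar f|+\eta_i\big).\tag{4.13}$$

*Proof.* Choose a finite family $\mathcal Q$ of polytopes with union $\operatorname{dom}(f_1)$, closed under taking nonempty faces, such that $f_1$ agrees on each $Q\in\mathcal Q$ with an affine function with gradient $a_Q$. Let $X\subset\mathbb R^{n+1}$ be the union of the sets

$$Q\times\{0\},\qquad G_Q=\{(x,f(x)-\bar f):x\in Q\},\qquad Q\in\mathcal Q.$$

Take a Lipschitz stratification of $X$ in which all these sets are unions of strata.

Let $V\in\mathcal V$. On $\operatorname{dom}(f_1)\times\{0\}$ we have $V(x,0)=(v(x),0)$, where $v$ is $1$-Lipschitz and $v(x)$ is parallel to every $Q\in\mathcal Q$ containing $x$. Fix $x\in Q$. All constants below are independent of $x$ and $V$.

First, describe $Q$ within its affine hull by facet inequalities $\ell_i\ge0$. By Hoffman's bound, the facet $Q\cap\{\ell_i=0\}$ contains a point $y$ with $\|x-y\|\le C\ell_i(x)$. Since $\nabla\ell_i^Tv(y)=0$, we get $|\nabla\ell_i^Tv(x)|\le C\ell_i(x)$. Therefore $x\pm\lambda v(x)\in Q$ for some $\lambda>0$ depending only on $\mathcal Q$. Testing the definition of $u\in\partial_\eta f_1(x)$ at these two points gives

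$$|(u-a_Q)^Tv(x)|\le\eta/\lambda.\tag{4.14}$$

Second, put $s=f(x)-\bar f$. The vector $V(x,s)$ is tangent to a stratum contained in $G_Q$, so it is orthogonal to $(\nabla f_0(x)+a_Q,-1)$. Since $\|V(x,s)-V(x,0)\|\le|s|$, it follows that

$$|(\nabla f_0(x)+a_Q)^Tv(x)|\le C|f(x)-\bar f|.\tag{4.15}$$

Combining (4.14) and (4.15), we obtain

$$c\big((x_i,0),(x_{i+1},0)\big)\le\|x_{i+1}-x_i\|^2+C\alpha\big(|f(x_i)-\bar f|+\eta_i\big).$$

Theorem 4 now gives (4.13). ∎

### 4.4. Convergence of the iterates

We can now prove the main result.

**Theorem 6.** *Suppose that Assumption 1 holds, $f_1$ is polyhedral, and $\sum\epsilon_k<\infty$. Let $\{x^{(k)}\}$ be generated by Algorithm 4.1 and bounded in $\Omega$. Then the following statements hold.*

(i) *The sequence converges to a stationary point $\bar x$, and for some $C>0$ and all $k$,*

$$\|x^{(k)}-\bar x\|^2\le C\sum_{i\ge k}\big(\epsilon_i+f(x^{(i)})-f(\bar x)\big)<\infty.$$

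(ii) *If $\epsilon_k=O(k^{-p})$ with $p>1$, then the sequence has finite length. With $\beta=\min\{p,\frac1{2\theta-1}\}>1$ as in Lemma 4,*

$$f(x^{(k)})-f(\bar x)=O(k^{-\beta}),\qquad\|x^{(k)}-\bar x\|=O(k^{-(\beta-1)/2}).$$

*Proof.* (i) The closed convex hull of the iterates is a compact subset of $\Omega\cap\operatorname{dom}(f_1)$. Hence it is contained in a polytope $Q_0\subset\Omega$. At points of $Q_0$, every $\eta$-subgradient of $f_1$ is also an $\eta$-subgradient of $f_1+\iota_{Q_0}$.

By Lemma 3(iii), we can apply Theorem 5 to $f_1+\iota_{Q_0}$, with $\eta_i\le\epsilon_i+s_i$. Lemma 3(i) gives $\|d^{(i)}\|^2\le s_i/a$, and therefore

$$\|x^{(m)}-x^{(k)}\|^2\le C\sum_{i\ge k}(\epsilon_i+s_i)\qquad\forall m\ge k.$$

By Lemma 4(i), the right-hand side is finite and tends to zero. Thus the iterates form a Cauchy sequence. Their limit $\bar x$ lies in $\Omega\cap\operatorname{dom}(f_1)$, and $f(\bar x)=\bar f$ by continuity. Since $u^{(k)}\to-\nabla f_0(\bar x)$ and $\epsilon_k\to0$, passing to the limit in (4.1) shows that $\bar x$ is stationary.

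(ii) The rate for the function values is Lemma 4(ii). By Lemma 3(i) and the Cauchy–Schwarz inequality,

$$\sum_{i=k}^{2k-1}\|d^{(i)}\|\le\sqrt{ks_k/a}=O(k^{-(\beta-1)/2}).$$

Summing over the blocks which start at $k,2k,4k,\dots$ proves the remaining claims. ∎

**Remark 2.** The proof of part (ii) needs only inequalities of the form given in Lemma 3(i)–(ii). It therefore extends to variable steplengths $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, with $\alpha_{\min}>0$, and to symmetric scaling matrices with eigenvalues in $[1/\mu,\mu]$, provided that $\mu L\alpha_{\max}<1$. In this case (4.1) and (4.2) are written in the scaled metric. We do not claim this extension for part (i).

### 4.5. Sharpness of the assumptions

Summability cannot be weakened within the class of nonincreasing tolerances, even for a linear program.

**Example 1.** Let $\{\epsilon_k\}$ be nonincreasing with $\sum\epsilon_k=\infty$. Take $f_0(y,w)=y$, $f_1=\iota_{[0,1]^2}$, and $\alpha=1$. Set $\delta_k=\min\{\epsilon_k,1/k\}$. By Cauchy's condensation test, $\sum\delta_k=\infty$. Moreover,

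$$\sum_{i\ge k}\delta_i^2\le\sum_{i\ge1}\min\{\delta_k,1/i\}^2\le3\delta_k.$$

Define $y_k=\frac16\sum_{i\ge k}\delta_i^2\le\delta_k/2$. Let $w_1=\frac12$ and $w_{k+1}=w_k\pm\delta_k/4$, moving upward until $\frac34$ is exceeded, then downward until the value falls below $\frac14$, and so on. The points $x^{(k)}=(y_k,w_k)$ remain in $[0,1]^2$ and do not converge.

Here $u^{(k)}=(\delta_k^2/6-1,\ w_k-w_{k+1})$. Hence

$$\max_{z\in[0,1]^2}(u^{(k)})^T(z-x^{(k+1)})\le y_{k+1}+\frac{\delta_k}4\le\epsilon_k,$$

and

$$h_1(x^{(k+1)},x^{(k)})=-\frac{\delta_k^2}6+\frac{\delta_k^4}{72}+\frac{\delta_k^2}{32}<0.$$

Both (4.1) and (4.2) are satisfied.

We next show that Theorem 6 fails for curved regularizers.

**Theorem 7.** *Let $f_1$ be proper, convex, lower semicontinuous, and globally subanalytic, with $\operatorname{cr}(f_1)\ge3$. There exists $L>0$ with the following property. For every $\alpha\in(0,1/L)$ and $p\in(0,2)$, there are an open ball $\Omega$ and a function $f_0$ satisfying Assumption 1 for which Algorithm 4.1, with $\epsilon_k=k^{-p}$, admits a sequence bounded in $\Omega$ whose set of limit points is homeomorphic to a circle.*

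*Proof.* Choose an integer $q\ge3$ with $2-2/q>p$. Write $\tau=(t,w)\in\mathbb R\times\mathbb R^2$, and let $\mathcal R(\varphi)$ be the planar rotation by the angle $\varphi$. Apply Lemma 2 with $r=3$ and

$$F(t,w)=t^q,\qquad T(t,w)=\big(t-t^{q+1},\ \mathcal R(t^q)w\big).$$

Note that $\|T(\tau)-\tau\|\le|t|^q\|\tau\|$.

Take a small $\tau_1=(t_1,w_1)$ with $t_1>0$ and $w_1\ne0$. Set $\tau_{k+1}=T(\tau_k)$ and $x^{(k)}=x(\tau_k)$. Since $\|\tau_k\|\le\|\tau_1\|$, this sequence is bounded in $\Omega$. The constants below do not depend on $\tau_1$.

The values $a_k=t_k^q=f(x^{(k)})$ satisfy

$$a_{k+1}=a_k(1-a_k)^q\le a_k-a_k^2.$$

Thus $1/a_{k+1}\ge1/a_k+1$, and $a_k\le1/k$. Also $\sum a_k=\infty$, since otherwise $\prod(1-a_k)^q>0$ and $a_k$ would not tend to zero. The vectors $w_k$ therefore rotate by vanishing angles with divergent sum. The limit set of $\{x^{(k)}\}$ is the image under $x(\cdot)$ of the circle $\{t=0,\ \|w\|=\|w_1\|\}$.

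It remains to check (4.1) and (4.2). The error in Lemma 2 satisfies

$$\epsilon(\tau_k)\le Ca_k^{2-2/q}\le Ca_1^{2-2/q-p}k^{-p}\le k^{-p}$$

if $t_1$ is small. Finally, the Lipschitz continuity of $\nabla f_0$ gives

$$h_\alpha(x^{(k+1)},x^{(k)})\le a_{k+1}-a_k+\Big(\frac L2+\frac1{2\alpha}\Big)\|d^{(k)}\|^2\le-a_k^2+Ca_k^2\|\tau_1\|^2,$$

which is negative if $\tau_1$ is small. ∎

Adding to $f_1$ the indicator function of a closed ball in $\Omega$ containing the iterates preserves (4.1) and (4.2). The counterexample then satisfies all the assumptions on $f_0$ and $f_1$ made in [5]. Consequently, the range $p>2$ covered by [5, Theorem 8] cannot be extended below $2$ in general.

**Corollary 1.** *Let $g$ be proper, convex, lower semicontinuous, and globally subanalytic. Put $f_1(x_1,x_2,x_3)=g(x_1)+g(x_2)+g(x_3)$, and let $\epsilon_k=k^{-p}$ with $1<p<2$. The following are equivalent:*

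(i) *$g$ is polyhedral;*

(ii) *for all $\Omega$ and $f_0$ satisfying Assumption 1 and all $\alpha<1/L$, every sequence generated by Algorithm 4.1 and bounded in $\Omega$ converges.*

*Proof.* Theorem 6 gives (i)⇒(ii). The proximal operator of $f_1$ acts blockwise, so $\operatorname{cr}(f_1)\ge3\operatorname{cr}(g)$. The converse follows from Lemma 1(i) and Theorem 7. ∎

**Remark 3.** Theorem 6 also fails if (4.1) is replaced by the weaker test (4.3). Take $f_1=0$, $f_0(t,w)=t^q$ on the open unit ball of $\mathbb R^3$, and the sequence $\{\tau_k\}$ from the proof of Theorem 7. Each iterate is within $O(t_k^{q-1})$ of the exact gradient step. Hence (4.3) holds with an error $O(k^{-2+2/q})$, and (4.2) holds as before. The improvement in Theorem 6 thus depends on the additional information provided by the dual solver in Remark 1.

## 5. Application to total variation based image restoration

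Consider $N\times N$ images, with $N\ge3$, and the Cauchy noise model of [5, 19]:

$$\min_{x\ge0}\ \frac\rho2\sum_i\log\big(\gamma^2+((Hx)_i-g_i)^2\big)+\sum_i\|\nabla_ix\|_*.\tag{5.1}$$

Here $\rho,\gamma>0$, the vector $g$ is the observed image, and the blurring matrix $H$ has nonnegative entries and no zero column. The operator $\nabla_i$ is the forward difference gradient at pixel $i$, with periodic or Neumann boundary conditions. The data term $f_0$ is analytic with Lipschitz gradient, and it is coercive on the nonnegative orthant. Hence every sequence generated by Algorithm 4.1 is bounded.

**Anisotropic total variation.** If $\|\cdot\|_*$ is the $\ell_1$ norm, then the regularizer, including the nonnegativity constraint, is polyhedral. By Remark 1 and Theorem 6, the iterates converge to a stationary point whenever the inner solver enforces the descent test and the accepted duality gaps are summable. For tolerances $k^{-p}$, the requirement $p>2$ of [5] is replaced by $p>1$.

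**Isotropic total variation.** If $\|\cdot\|_*$ is the Euclidean norm, consider the positive image $x_{i,j}=i+j$. Every discrete gradient which is not identically zero as an operator is nonzero at this image. Thus the regularizer $f_1$ is analytic near $x$, and its Hessian is a sum of positive semidefinite terms.

For $i,j<N$, the term associated with pixel $(i,j)$ is a positive multiple of the quadratic form

$$y\mapsto(y_{i+1,j}-y_{i,j+1})^2.$$

The corresponding $(N-1)^2$ linear forms are independent, since they are consecutive differences along disjoint antidiagonals. Lemma 1(ii) gives $\operatorname{cr}(f_1)\ge(N-1)^2\ge4$.

By Theorem 7, no exponent $p<2$ guarantees convergence for this regularizer over all data terms satisfying Assumption 1. This is a worst-case statement about the acceptance tests. It does not assert divergence for the Cauchy data term or for a particular inner solver.

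## 6. Conclusions

We have shown that a KL inequality for the $\epsilon$-subdifferential, with $\epsilon$ proportional to the function value gap, holds for all analytic smooth terms exactly when the globally subanalytic convex term is polyhedral. For such terms, the FB algorithm with steplength $\alpha<1/L$, a descent test, and bounded iterates converges under summable duality gaps. For terms of curvature rank at least three, tolerances $k^{-p}$ with $p<2$ do not suffice in general. We leave open whether Theorem 6(i) remains true without the descent test or with a variable metric, and which tolerances suffice for regularizers of curvature rank one or two.
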